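# A FINITE SAMPLE WILKS INEQUALITY FOR EMPIRICAL LIKELIHOOD CONFIDENCE BANDS

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** Hall and Owen calibrated empirical likelihood bands for a kernel-smoothed density by an extreme value limit. We replace the limit by an inequality with the same leading constant. It follows from a tail bound for the supremum of any countable family of product likelihood ratios whose factors are uniformly near one. With the Lagrange multiplier capped, we obtain an explicit band whose coverage is at least $1-\alpha$ for every sample size, bandwidth and distribution on the line. The kernel need only be Lipschitz and square integrable together with its derivative. Suppose further that the kernel is compactly supported and piecewise smooth, that the density is positive and locally Hölder, and that $h\to0$ and $nh/\log n\to\infty$. Then on compact sets the cap becomes inactive and the contour is within $o_p(1)$ of an extreme value contour. The coverage tends to $e^{-\alpha}$, even for a band over the whole line. For such kernels and bandwidths, and positive continuous densities, we also prove the infinite parameter Wilks theorem and the validity of bootstrap calibration.

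**KEY WORDS.** Bootstrap, confidence bands, empirical likelihood, finite sample coverage, Shtarkov sum, tube formula, Wilks' theorem.

## 1. INTRODUCTION

Hall and Owen (1989) drew a confidence band about a kernel density estimate by contouring the supremum of the empirical loglikelihood ratio. They offered two ways of choosing the contour: an extreme value version of Wilks' theorem, and the bootstrap. In their example the two gave critical roots of 3.08 and 5.55. Neither method carries a guarantee at any given sample size, and the theory for both needs a smooth positive density on an interval fixed in advance.

Bands for a distribution function are better served. The inequality of Massart (1990) holds for all sample sizes and all distributions, and its constant is the one in the tail of Kolmogorov's limit law. Our aim is to supply an inequality of this kind for empirical likelihood bands.

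The difficulty is the factor in front of the exponential. Markov's inequality bounds by $e^{-A}$ the chance that a loglikelihood ratio exceeds $A$, whereas the normal tail is about $(4\pi A)^{-1/2}e^{-A}$. For a band $A$ diverges, so a method which loses this factor has coverage tending to one. We recover the factor, with its exact constant, for a supremum over an arbitrary countable index set. The idea is to treat the Lagrange multiplier as time. The maximized likelihood ratio is not a submartingale in this time, but deleting one observation yields a substitute for Tanaka's formula, and so bounds the expected local time at each level. Concavity forces every excursion to accumulate local time, and an Abel transform converts the amount into a count of excursions.

As in Hall and Owen's theorems, the bands are for the expected value of the kernel estimate. Bias must be treated separately.

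Section 2 states the inequalities, constructs the band and gives its large sample properties. Section 3 treats bootstrap calibration, Section 4 illustrates the size of the constants, and Section 5 draws conclusions. Proofs are in Section 6.

Existing theory for density bands rests mainly on Gaussian approximation; see Bickel and Rosenblatt (1973), Giné and Nickl (2010), Chernozhukov, Chetverikov and Kato (2014) and, for recent couplings, Cattaneo, Masini and Underwood (2026). Varron and Van Keilegom (2011) found the first-order width of empirical likelihood bands. The explicit coupling of Bretagnolle and Massart (1989) could be made to yield a guaranteed band, but for polynomially small $h$ its error is negligible only if $nh/(\log n)^3\to\infty$. Finite sample bands are known for Gaussian noise (Knafl, Sacks and Ylvisaker 1985; Naiman 1986; Dümbgen 2003) and through order statistics (Berk and Jones 1979; Hengartner and Stark 1995). Romano and Wolf (2000) combined guaranteed coverage with efficiency for a single mean. We know of no earlier explicit kernel band that is valid for all distributions and attains the extreme value constant.

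The closest relatives of our general inequality are the bounds of Talagrand (1994, 1995), which have the correct power of the level but unspecified constants, and the work of Lifshits (1994) linking the tail of a Gaussian supremum to its Laplace transform. For a single nonnegative variable, Ming, Shen and Wang (2026) proved the conjecture of Wang and Zhao (2003) that Markov's bound survives maximization over the multiplier. Their argument suggested our use of the multiplier as time, although we do not use their result. Our lower bound follows the method of Pickands (1969), after a change of measure of the kind used by Siegmund and Yakir (2000).

## 2. METHODOLOGY

### 2.1. A general inequality

Let $X_1,\dots,X_n$ be independent, with values in any measurable space, and let $0<\beta<\frac12$. Let $\Theta$ be a countable class of measurable functions $\theta>-1$ satisfying $E\theta(X_i)=0$ for all $i$ and $|\theta/(1+\theta)|\le\beta$. Put
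$$L(\theta)=\prod_{i=1}^n\{1+\theta(X_i)\},\qquad W(\Theta)=E\sup_{\theta\in\Theta}L(\theta).$$
The quantity $W(\Theta)$ is the sum of Shtarkov (1987). It never exceeds the cardinality of $\Theta$, and acts as an effective number of tests. For $A>0$ and $k\ge\beta$ define
$$\epsilon=\epsilon(A,k)=\pi(k/A)^{1/2}+k/A,\qquad
\Gamma(\beta,k)=\Big(\frac{1+\beta}{1-2\beta}\Big)^2\big(1+5\beta^{1/2}+k^{-1/2}e^{-k}\big).$$

**THEOREM 2.1.** *Under the above conditions,*
$$\mathrm{pr}\Big\{\sup_{\theta\in\Theta}\ \sup_{0\le r\le e^{-\epsilon}}\log L(r\theta)>A+\beta\Big\}\le\Gamma(\beta,k)\,W(\Theta)\,\frac{e^{-A}}{(4\pi A)^{1/2}}.$$

If $\beta\to0$, $k\to\infty$ and $k/A\to0$, then $\Gamma\to1$ and $\epsilon\to0$. No relation between $\beta$ and $A$ is needed, and no entropy or smoothness condition is placed on $\Theta$.

### 2.2. A tube inequality

Let $Y_1,\dots,Y_n$ be independent copies of a random function $Y$ on $[0,T]$. Assume that $Y$ takes values in a fixed interval of length one and has Lipschitz constant at most $\gamma$. Write $\nu(t)=EY(t)$. For a candidate value $u$ in that interval, and a cap $0<\lambda<1$, define
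$$l^\pm_\lambda(t;u)=2\max_{0\le r\le\lambda}\sum_{i=1}^n\log[1\pm r\{Y_i(t)-u\}],\qquad l_\lambda=\max(l^+_\lambda,l^-_\lambda).$$
Omission of the subscript means that the supremum is over all $r\ge0$ for which the logarithms exist. Thus $l$ is the usual empirical loglikelihood ratio, and $l^+$ and $l^-$ correspond to the two signs of its root. Omission of $u$ means that $u=\nu(t)$.

Hall and Owen's modification for bounded variables is itself a cap on the multiplier (see Honda and Takemura 2010), and lies between $l_\lambda$ and $l$. One can check from the data that the cap does no harm. If $\hat\sigma^2(t)$ is the sample variance of the $Y_i(t)$, with divisor $n$, then
$$n\hat\sigma^2(t)\lambda^2/(1+\lambda)^2>c\quad\text{implies}\quad\{u:l^\pm_\lambda(t;u)\le c\}=\{u:l^\pm(t;u)\le c\}.\tag{2.1}$$

**THEOREM 2.2.** *Let $0<\beta<\frac12$, $k\ge\beta$, $A>0$ and $\lambda\le e^{-\epsilon}\beta/(1+\beta)$. For either sign,*
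$$\mathrm{pr}\Big\{\sup_t l^\pm_\lambda(t)>2(A+\beta)\Big\}\le\Gamma(\beta,k)\Big[1+\gamma\beta T+\beta\Big(\frac n{2\pi}\Big)^{1/2}\int_0^T\{EY'(t)^2\}^{1/2}dt\Big]\frac{e^{-A}}{(4\pi A)^{1/2}}.$$

If $Y(t)$ has variance $\sigma^2$, the multiplier at level $A$ is about $(2A/n)^{1/2}/\sigma$. With this value of $\beta$ the main term is $e^{-A}/(2\pi)$ times $\int(EY'^2)^{1/2}/\sigma$, as in the Gaussian tube formula.

### 2.3. Nonparametric density estimation

Let $X_1,\dots,X_n$ be a sample from any distribution $F$ on the line. Let $K\ne0$ be Lipschitz, with $K$ and $K'$ square integrable. The target is
$$\mu_0(x)=E\hat f(x),\qquad\hat f(x)=(nh)^{-1}\sum_iK\{(x-X_i)/h\}.$$
Writing $\|\cdot\|$ for the $L^2$ norm, put
$$K_0=\sup K-\inf K,\qquad\gamma=\sup|K'|/K_0,\qquad C_0=\|K'\|/(2\pi\|K\|).$$
Here $C_0$ is the constant in Hall and Owen's limit theorem. Take $Y_i(t)=K(t-X_i/h)/K_0$, so that $\mu_0(x)=K_0\nu(x/h)/h$.

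Choose a probability density $p$ to say how the error rate $\alpha\in(0,1)$ is spread along the line. Hall and Owen's band corresponds to $p$ uniform on $[0,1]$. Put $I_j=[jh,(j+1)h)$ and $\alpha_j=\alpha\int_{I_j}p$. For each $j$ with $\alpha_j>0$ make the following calculation, in which dependence on $j$ is mostly suppressed. Set
$$A=\max\{2,\log(2C_0/\alpha_j)\},\qquad k=\tfrac14\log(e+A),\qquad\epsilon=\epsilon(A,k),$$
$$\eta=\{A/(nh)\}^{1/4}+A^{-1},\qquad B=A+\log(A/C_0),$$
and define two functions,
$$b(z)=\min\Big\{\frac14,\ \frac{(1+\eta)e^\epsilon K_0(2A)^{1/2}}{\|K\|\,z_+}\Big\},\qquad
G(\beta)=\frac{A\,\Gamma(\beta,k)}{A-1}\Big\{(1+\eta)e^\epsilon+\frac{1+\gamma\beta}{C_0(4\pi A)^{1/2}}\Big\},$$
with $b(z)=\frac14$ for $z\le0$. Compute the smoothed count
$$N=\|K'\|^{-2}\sum_i\int_j^{j+1}K'(t-X_i/h)^2dt,$$
and put $\beta_-=b(N^{1/2}+B^{1/2})$ and $\beta_+=b(N^{1/2}-B^{1/2})$. The cap and the contour are
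$$\lambda_j=e^{-\epsilon}\beta_-/(1+\beta_-),\qquad c_j=2\{A+\beta_++\log G(\beta_+)\}.$$
For $x\in I_j$ the band is the interval
$$\mathcal H(x)=\{K_0u/h:\ \inf K\le K_0u\le\sup K,\ \ l_{\lambda_j}(x/h;u)\le c_j\}.$$
If $\alpha_j=0$, take $\mathcal H(x)$ to be the whole line.

**THEOREM 2.3.** *For every $n\ge1$, every $h>0$ and every distribution $F$,*
$$\mathrm{pr}\{\mu_0(x)\notin\mathcal H(x)\text{ for some }x\in I_j\}\le\alpha_j.$$
*Consequently $\mathcal H$ covers $\mu_0$ at all real $x$ with probability at least $1-\alpha$.*

If $p$ is everywhere positive, the interval to be displayed may be chosen after seeing the data. Every $u$ retained at $x\in I_j$ satisfies
$$|u-\bar Y|\le2\hat\sigma(c_j/n)^{1/2}+c_j/(n\lambda_j),\tag{2.2}$$
where the sample mean $\bar Y$ and $\hat\sigma$ are evaluated at $x/h$.

### 2.4. Large sample theory

From now on we assume the following.

**(C)** The kernel $K\neq0$ is Lipschitz, compactly supported, and continuously differentiable except at finitely many points. Also $h\to0$ and $nh/\log n\to\infty$.

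The bandwidth condition is the usual one for uniform consistency of $\hat f$. To accommodate the bootstrap, we let the sampled distribution $F_n$ depend on $n$. We ask that, for some positive continuous $f$ on $[a,b]$ and every $R>0$,
$$\sup_{a\le x\le b}\ \sup_{I\subset[x-Rh,\,x+Rh]}\big|F_n(I)-f(x)|I|\big|=o(h),\tag{2.3}$$
where $I$ ranges over intervals and $|I|$ is length. This holds for a fixed density that is positive and continuous on a neighborhood of $[a,b]$.

**THEOREM 2.4.** *Assume (C) and (2.3), and let $y_+$ and $y_-$ be continuous on $[a,b]$. Then*
$$\mathrm{pr}\big\{l^\pm(x/h)\le2\log(C_0/h)+2y_\pm(x)\text{ for both signs and all }a\le x\le b\big\}\to\exp\Big\{-\int_a^b(e^{-y_+}+e^{-y_-})\Big\}.$$

With constant $y_\pm$ this gives the conclusion of Hall and Owen's Theorem 2.1, whose proof needs $nh/(\log n)^4\to\infty$. The next theorem shows that the guarantee of Theorem 2.3 costs very little in the limit.

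**THEOREM 2.5.** *Assume (C). Let $p$ be positive and continuous on an open interval $D$, possibly the whole line, and zero elsewhere. Let $F$ have a positive, locally Hölder density on $D$.*

*(i) For each compact $[a,b]\subset D$, with probability tending to one, $\mathcal H(x)=\{K_0u/h:l(x/h;u)\le c_j\}$ for all $j$ and all $x\in I_j\cap[a,b]$. Uniformly in these $x$,*
$$c_j=2\log[2C_0/\{\alpha hp(x)\}]+o_p(1).$$

*(ii) The probability that $\mathcal H$ covers $\mu_0$ throughout $D$ tends to $e^{-\alpha}$.*

For $\alpha=.05$ the guaranteed coverage is $.95$ and the limiting coverage is $.9512$. No condition is imposed on the tails of $F$.

In part of our bandwidth range the shape of the band decides its coverage.

**COROLLARY 2.6.** *Assume (C), (2.3), $\int K^3>0$ and $nh/(\log n)^3\to0$. If $c=2\log h^{-1}+O(1)$, then the symmetric band $\hat f\pm K_0h^{-1}\hat\sigma(c/n)^{1/2}$ covers $\mu_0$ on $[a,b]$ with probability tending to zero.*

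## 3. BOOTSTRAP CALIBRATION

Let $l^*$ be the empirical loglikelihood ratio computed from a resample and evaluated at the original sample mean $\bar Y$. Let $\hat c$ be the conditional $1-\alpha$ quantile of $\sup_{a\le x\le b}l^*(x/h)$. Hall and Owen justified this contour when $nh^2/(\log n)^6\to\infty$. Theorem 2.4 does not need $F_n$ to have a density, so it applies to the resample directly.

**THEOREM 3.1.** *Assume (C), and let $F$ have a positive continuous density on a neighborhood of $[a,b]$. Then*
$$\mathrm{pr}\Big\{\sup_{a\le x\le b}l(x/h)\le\hat c\Big\}\to1-\alpha.$$

## 4. EXAMPLE

Take the biweight kernel, for which $C_0=.276$. Let $p$ be uniform on $[0,1]$, with $\alpha=.05$, $h=.01$ and $n=10^6$. Then $A=7.01$, and the asymptotic critical root is $(2A)^{1/2}=3.74$. In a cell with $N=10^4$ the formulae give $\beta_+=.149$, $\lambda_j=.046$ and $c_j^{1/2}=4.68$. The guaranteed band is therefore about a quarter wider than the asymptotic one.

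We have not optimized the lower-order terms. For a sample as small as the 107 eruption lengths studied by Hall and Owen, the cap is active and the band is too wide to be useful.

## 5. CONCLUSIONS

The constant in the infinite parameter Wilks theorem is attained by an explicit band that is valid for all distributions and sample sizes. The limit theorem itself, and its bootstrap version, hold for bandwidths at which the symmetric band with the same contour fails completely.

Theorem 2.1 is indifferent to the index set. To treat surfaces or discontinuous kernels one needs a sharp bound on $W(\Theta)$, which we have supplied only for Lipschitz curves. We have not determined the limit law when $nh$ is of order $\log n$, although Theorem 2.3 remains valid there.

## 6. PROOFS

### 6.1. Proof of Theorem 2.1

By monotone convergence we may take $\Theta$ finite. For $0\le r\le1$ put $M(r)=\max_\theta L(r\theta)$ and $m=\log M$. Let $M_i(r)$ be the same maximum with the $i$th factor deleted. For a maximizer $\theta$ at $r$, define
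$$w_i=\frac{r\theta(X_i)}{1+r\theta(X_i)},\qquad S=\sum_iw_i,\qquad V=\sum_iw_i^2.$$
Then $|w_i|\le\beta$ and $M_i\ge M(1-w_i)$. The function $M$ is continuous and piecewise polynomial, and $rm'(r)=S$ at all but finitely many $r$.

*Step 1: a bound on local time.* Let $\phi$ be convex on $[0,\infty)$, with $\phi(0)=\phi'(0)=0$ and $\phi'$ bounded and absolutely continuous. Define
$$Z=\phi\{M(1)\}-\phi(1)-\int_0^1\sum_i\phi'(M_i)(M-M_i)\,\frac{dr}r.$$
The integrand is bounded, since $M-M_i=O(r)$. By Jensen's inequality the conditional mean of $M$, given all observations but the $i$th, is at least $M_i$. Hence
$$EZ\le\phi'(\infty)W(\Theta).\tag{6.1}$$
Put $d_i=Mw_i$ and $e_i=M-M_i$, so that $e_i\le d_i$. Writing $\phi\{M(1)\}-\phi(1)$ as the integral of its derivative gives
$$Z=\int_0^1\sum_iD_i\,\frac{dr}r,\qquad D_i=\phi'(M)(d_i-e_i)+\{\phi'(M)-\phi'(M-e_i)\}e_i.$$
Both terms of $D_i$ are nonnegative.

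We claim that if $\phi''\ge q$ on $[M(1-2\beta),M(1+\beta)]$, then $D_i\ge qd_i^2$. If $d_i<0$, then $e_i\le d_i<0$ and the second term is at least $qd_i^2$. If $d_i\ge0$, then $\phi'(M)\ge2qd_i$. When $e_i<0$ the first term now suffices. When $0\le e_i\le d_i$ we have $D_i\ge2qd_i(d_i-e_i)+qe_i^2\ge qd_i^2$. This proves the claim.

*Step 2: the choice of $\phi$.* Let $\rho$ be the convolution of $(\pi s)^{-1/2}1(s>0)$ with the uniform density on $[0,\beta]$. It increases to $\rho(\beta)=2(\pi\beta)^{-1/2}$ and then decreases, and $\rho(s)\ge(\pi s)^{-1/2}$ for $s\ge\beta$. The gamma and beta integrals give
$$\int_0^\infty e^{-s}\rho(s)\,ds\le1,\qquad\int_0^H\frac{\rho(s)}{(H-s)^{1/2}}\,ds=\pi^{1/2}\quad(H\ge\beta).\tag{6.2}$$
Put $\rho_0=(\pi k)^{-1/2}$ and $\bar\rho(s)=\max\{\rho(s\vee\beta),\rho_0\}$. Then $\bar\rho$ is nonincreasing, $\bar\rho\ge\rho$, and $\bar\rho(s)=\rho(s\vee\beta)$ for $s\le k$. Take
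$$\phi''(y)=y^{-2}\bar\rho(\log y-A-\beta)\,1\{y\ge e^A(1-2\beta)\}.$$
Splitting the following integral at $2\beta$, we find
$$e^A\phi'(\infty)=\int_{\log(1-2\beta)}^\infty e^{-s}\bar\rho(s-\beta)\,ds\le\frac{8(\beta/\pi)^{1/2}}{1-2\beta}+1+\rho_0e^{-k}.\tag{6.3}$$
Where $m>A$, Step 1 applies with $q=\bar\rho(m-A)/\{M(1+\beta)\}^2$. Therefore
$$(1+\beta)^2Z\ge\int_{\{m>A\}}\bar\rho(m-A)\,V\,\frac{dr}r.\tag{6.4}$$

*Step 3: each excursion accumulates local time.* Suppose that $m(r_0)>A+\beta$ for some $r_0\le e^{-\epsilon}$. We shall show that
$$(1+\beta)^2Z+2\rho_0\{m(1)-A-k\}_+\ge(1-2\beta)(4\pi A)^{1/2}.\tag{6.5}$$
Let $J$ be the component of $\{m>A\}$ containing $r_0$, with endpoints $r_1<r_2$. Since $m(0)=0$, we have $r_1>0$ and $m(r_1)=A$. For a maximizer $\theta$ at $r$, and $|z|<1/\beta$,
$$\log L\{r(1+z)\theta\}=m+\sum_i\log(1+zw_i)\ge m+zS-\frac{z^2V}{2(1-\beta|z|)}.\tag{6.6}$$
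Taking $z=-1$ gives
$$m\le S+V/\{2(1-\beta)\}.\tag{6.7}$$

First suppose that $r_2=1$. Since $\log(1/r_1)\ge\epsilon$, inequalities (6.4) and (6.7) give
$$(1+\beta)^2Z\ge2(1-\beta)\rho_0\int_{r_1}^1(m-S)\frac{dr}r\ge2(1-\beta)\rho_0[A\epsilon-\{m(1)-A\}].$$
As $2\rho_0(A\epsilon-k)=(4\pi A)^{1/2}$, this proves (6.5).

Otherwise $m(r_2)=A$. Let $m^*=\max_Jm>A+\beta$. Take $r\in J$ with $S\ne0$, and put $U=V+\beta|S|$ and $z=S/U$. Then $|z|<1/\beta$, and the right side of (6.6) equals $m+S^2/(2U)$. By concavity, $\log L(r'\theta)>A$ for all $r'$ between $r$ and $r(1+z)$. That segment therefore contains neither $r_1$ nor $r_2$, and so lies in $J$. It follows that $m^*-m\ge S^2/(2U)$.

With $U_1=U/(1-\beta)$, this and (6.7) yield $S+U_1>0$ and
$$\frac{m^*}{m^*-m}=1+\frac m{m^*-m}\le1+\frac{2U_1(S+U_1/2)}{S^2}=\frac{(S+U_1)^2}{S^2}.$$
Taking square roots, and noting that the left side is at least one, we obtain
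$$V+(1-\beta)S\ge(1-2\beta)|S|\{m^*/(m^*-m)\}^{1/2}.$$
When $S=0$ this holds with the right side read as zero. Now $\int_J\rho(m-A)S\,dr/r=0$, because $m(r_1)=m(r_2)$. Moreover $m$ passes through every level between $A$ and $m^*$ at least twice. Hence, by (6.2),
$$\int_J\rho(m-A)V\frac{dr}r\ge2(1-2\beta)\int_A^{m^*}\rho(y-A)\Big(\frac{m^*}{m^*-y}\Big)^{1/2}dy=(1-2\beta)(4\pi m^*)^{1/2}.$$
Together with (6.4), this proves (6.5).

*Step 4.* The left side of (6.5) is always nonnegative. Since $s_+\le e^{s-1}$, we have $E\{m(1)-A-k\}_+\le W(\Theta)e^{-A-k-1}$. Apply Markov's inequality with (6.1) and (6.3). The theorem follows because $8\pi^{-1/2}<5$ and $(1+2/e)\pi^{-1/2}<1$. ∎

### 6.2. Proof of Theorem 2.2 and (2.1)

Put $\theta_t=\pm\beta(1+\beta)^{-1}\{Y(t)-\nu(t)\}$, so that $|\theta_t/(1+\theta_t)|\le\beta$. By continuity we may apply Theorem 2.1 with $t$ rational. It remains to bound $W$.

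Write $L_t=L(\theta_t)$, and let $Q_t$ be the law with density $L_t$. Since $\sup_tL_t\le L_0+\int(L_t')_+dt$,
$$W\le1+\int_0^TE_{Q_t}\Big(\sum_i\zeta_i\Big)_+dt,\qquad\zeta_i=\frac{\theta_t'(Y_i)}{1+\theta_t(Y_i)}.$$
For almost every $t$, the $\zeta_i$ are independent under $Q_t$ with mean zero. They satisfy $|\zeta_i|\le2\gamma\beta$, and their sum has variance $v^2\le n\beta^2EY'(t)^2$.

Goldstein (2010) proved that the $L^1$ Wasserstein distance between a sum of independent centered variables $\zeta_i$ and the centered normal law with the same variance $v^2>0$ is at most $\sum E|\zeta_i|^3/v^2$. Here that bound is at most $2\gamma\beta$. Therefore
$$E_{Q_t}\Big(\sum\zeta_i\Big)_+=\tfrac12E_{Q_t}\Big|\sum\zeta_i\Big|\le(2\pi)^{-1/2}v+\gamma\beta,$$
which proves the theorem.

For (2.1), let $g(r)=\sum\log\{1\pm r(Y_i-u)\}$. On $[0,\lambda]$ we have $g''\le-n\hat\sigma^2/(1+\lambda)^2$. If $g'(\lambda)\ge0$, expanding $g(0)=0$ about $\lambda$ gives $2g(\lambda)\ge n\hat\sigma^2\lambda^2/(1+\lambda)^2>c$. Thus $l_\lambda^\pm\le c$ forces $g'(\lambda)<0$, and then $l^\pm=l_\lambda^\pm$ by concavity. The reverse inclusion is trivial. ∎

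### 6.3. Proof of Theorem 2.3 and (2.2)

Fix $j$, and put $z=(EN)^{1/2}$ and $\beta=b(z)$. The count $N$ is a sum of independent variables in $[0,1]$. Chernoff's bound and the inequality $y\log(y/z^2)-y+z^2\ge(y^{1/2}-z)^2$ give
$$\mathrm{pr}(|N^{1/2}-z|>s^{1/2})\le2e^{-s},\qquad s>0.\tag{6.8}$$
Hence $\beta_-\le\beta\le\beta_+$, except with probability at most $2e^{-B}=2C_0e^{-A}/A$.

By the Cauchy–Schwarz inequality and the definition of $b$,
$$\beta\Big(\frac n{2\pi}\Big)^{1/2}\int_j^{j+1}(EY'^2)^{1/2}dt\le\frac{\beta z\|K'\|}{(2\pi)^{1/2}K_0}\le(1+\eta)e^\epsilon C_0(4\pi A)^{1/2}.$$
Apply Theorem 2.2 to both signs, with $T=1$, the nonrandom level $A'=A+\log G(\beta)\ge A$, and $\lambda=e^{-\epsilon}\beta/(1+\beta)$. This cap is allowed because $\epsilon(A',k)\le\epsilon$. We obtain
$$\mathrm{pr}\Big\{\sup_{j\le t\le j+1}l_\lambda(t)>2(A'+\beta)\Big\}\le2C_0e^{-A}(1-A^{-1}).$$
When $\beta_-\le\beta\le\beta_+$ we have $\lambda_j\le\lambda$ and, since $G$ is increasing, $c_j\ge2(A'+\beta)$. The two exceptional probabilities add to $2C_0e^{-A}\le\alpha_j$.

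For (2.2), let $0<r\le\lambda_j\le\frac15$. A retained $u$ satisfies
$$c_j/2\ge nr|\bar Y-u|-\tfrac58nr^2(\hat\sigma^2+|\bar Y-u|^2),$$
and so $|\bar Y-u|\le c_j/(nr)+r\hat\sigma^2$. Now optimize over $r$. ∎

### 6.4. Proof of Theorem 2.4

Write $\ell=\log h^{-1}$, $\kappa=2\pi C_0$ and $\sigma^2(x)=hf(x)\|K\|^2/K_0^2$. Let $K$ vanish outside $(-R,R)$. Below, $C$ and $C'$ denote positive constants that may change from line to line.

*Step 1: moments.* If $x_n\to x_0$ in $[a,b]$, then by (2.3) the measures $h^{-1}F_n(x_n+h\,du)$ converge vaguely to $f(x_0)du$. Consequently, uniformly in $t=x/h$,
$$\mathrm{var}\,Y(t)\sim\sigma^2(x),\qquad EY'(t)^2\sim\kappa^2\sigma^2(x),\qquad\mathrm{cov}\{Y(t),Y'(t)\}=o(h).\tag{6.9}$$
The difference quotients of $K$ are bounded, and converge uniformly away from finitely many points. Hence, whenever $s-t\to0$,
$$E\{Y(s)-Y(t)-(s-t)Y'(t)\}^2=o\{h(s-t)^2\}.\tag{6.10}$$

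Cover the points within $O(h)$ of $[a,b]$ by $O(h^{-1})$ intervals of length $h$. Apply Bernstein's inequality to the count in each, and then the Dvoretzky–Kiefer–Wolfowitz inequality conditionally on that count, each time with error probability $O(h^2)$. For the empirical distribution $\hat F$ this gives
$$\sup_I|\hat F(I)-F_n(I)|=O_p\{(h\ell/n)^{1/2}\}=o_p(h),\tag{6.11}$$
over the intervals appearing in (2.3). Powers of $K$ have bounded variation, so the sample moments of $Y(t)$ have errors of the same order, uniformly in $t$.

*Step 2: upper bound for a block.* Consider a block of $t$ values, of fixed length $T$, starting at $x/h$. Put $A_\pm=\log(C_0/h)+y_\pm(x)$ and $\lambda=(1+\eta_n)(2\ell/n)^{1/2}/\sigma(x)$, where $\eta_n\to0$ sufficiently slowly. By (C), $\lambda\to0$. Let $\mathcal E$ be the event that $l_\lambda^\pm(t)>2A_\pm$ for some sign and some $t$ in the block.

By (2.1), (6.9) and (6.11), with probability tending to one, removing the cap changes none of these events. Apply Theorem 2.2 with $k=\log\ell$, a suitable $\beta\sim\lambda$, and $A=A_\pm-\beta$. Uniformly over blocks,
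$$\mathrm{pr}(\mathcal E)\le\{1+o(1)\}\,C_0T(e^{-A_+}+e^{-A_-}).\tag{6.12}$$

*Step 3: the matching lower bound.* Fix a sign and write $A=A_\pm$. For $\theta=\pm r\{Y(t)-\nu(t)\}$ put $\Psi(t,r)=nE\{(1+\theta)\log(1+\theta)\}$. Choose $r_t>0$ with $\Psi(t,r_t)=A$, and call the resulting function $\theta_t$. Then $r_t\sim(2A/n)^{1/2}/\sigma(x)$, so we may assume that $r_t\le\lambda$.

For $r$ of this order, the derivative of $\Psi$ in $t$ is almost everywhere $nr^2\{\mathrm{cov}(Y,Y')+O(rh)\}=o(A)$. By convexity $\Psi/r$ increases with $r$. Hence $\log(r_s/r_t)=o(|s-t|)$. With (6.10), this shows that whenever $s-t\to0$,
$$nE[\theta_s-\theta_t\mp r_t(s-t)\{Y'(t)-EY'(t)\}]^2=o\{A(s-t)^2\}.\tag{6.13}$$
No nontrivial translate of $K$ equals $K$, and no translate equals $-K$. So, throughout the block,
$$nE(\theta_s-\theta_t)^2\ge CA(s-t)^2,\qquad nE(\theta_s+\theta_t)^2\ge CA.\tag{6.14}$$
For two functions of opposite signs the same argument gives $nE(\theta_s-\theta_t)^2\ge CA$.

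Put $\Lambda_t=\log L(\theta_t)$, and let $Q_t$ have density $e^{\Lambda_t}$. Fix $\delta>0$ and an integer $J$. Take a grid of mesh $\tau=\delta/\{\kappa(2A)^{1/2}\}$, and put $\Delta_j=\Lambda_{t-j\tau}-\Lambda_t$ for $1\le j\le J$. Under $Q_t$ the variable $\Lambda_t$ has mean $A$, and all summands are uniformly $o(1)$. By (6.9), (6.13) and Lindeberg's theorem,
$$\big((\Lambda_t-A)/(2A)^{1/2},\ (\Delta_j)_j\big)\to\big(Z_0,\ (j\delta Z_1-j^2\delta^2/2)_j\big)$$
in $Q_t$-distribution, where $Z_0$ and $Z_1$ are independent standard normal variables.

We need a local version, which follows from the usual Fourier argument (compare Stone 1965). Let $\chi(\omega,v)$ be the characteristic function of $(\Lambda_t-A,\Delta)$ under $Q_t$. The summands are uniformly small, so for bounded $\omega$ and $v$,
$$|\chi(\omega,v)|\le\exp\{-\tfrac14\mathrm{var}(\omega\Lambda_t+v\cdot\Delta)\}\le Ce^{-A\omega^2/8}.$$
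Let $g>0$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion, the substitution $\omega=\omega'/(2A)^{1/2}$ and dominated convergence give, for every $\omega_0$ and $v$,
$$(4\pi A)^{1/2}E_{Q_t}\big\{g(\Lambda_t-A)e^{i\omega_0(\Lambda_t-A)+iv\cdot\Delta}\big\}\to\int g(s)e^{i\omega_0s}ds\;Ee^{iv\cdot\Delta^\infty},$$
where $\Delta^\infty$ is the limit of $\Delta$. By Lévy's continuity theorem, $(4\pi A)^{1/2}$ times the law of $(\Lambda_t-A,\Delta)$ converges vaguely to the product of Lebesgue measure and the law of $\Delta^\infty$. This holds along any sequence of grid points, and so the bound below is uniform.

Let $\mathcal B_t$ be the event that $\Lambda_t>A$ and $\Lambda_{t-j\tau}<A$ for $1\le j\le J$. Since $\Delta_j^\infty\le j\Delta_1^\infty$,
$$\liminf\,(4\pi A)^{1/2}e^A\,\mathrm{pr}(\mathcal B_t)\ge\int_0^\infty e^{-s}\,\mathrm{pr}(\Delta^\infty_1<-s)\,ds=2\Phi(\delta/2)-1,$$
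where $\Phi$ is the standard normal distribution function. Summing over all but the first $J$ grid points,
$$\sum_t\mathrm{pr}(\mathcal B_t)\ge\{1+o(1)\}\,\frac{2\Phi(\delta/2)-1}{\delta(2\pi)^{1/2}}\,\kappa Te^{-A}.\tag{6.15}$$
The fraction tends to $1/(2\pi)$ as $\delta\to0$.

Two of these events with the same sign, at most $J$ steps apart, are disjoint. For any other pair let $\bar\Lambda=(\Lambda_s+\Lambda_t)/2$, and let $\bar Q$ have density proportional to $e^{\bar\Lambda}$. If $\bar A$ is the mean of the two levels, then both levels are exceeded with probability at most
$$e^{-\bar A}\,E(e^{\bar\Lambda})\,E_{\bar Q}\{e^{-(\bar\Lambda-\bar A)}1(\bar\Lambda>\bar A)\}.$$
The Hellinger affinity $E(e^{\bar\Lambda})$ is at most $\exp\{-CnE(\theta_s-\theta_t)^2\}$. So the $O(A)$ pairs of opposite signs contribute $o(e^{-A})$ in total.

For equal signs, (6.14) shows that $\bar\Lambda$ has $\bar Q$-variance at least $CA$. By the Berry–Esseen theorem it falls in any unit interval with $\bar Q$-probability at most $C'A^{-1/2}$. A pair $j$ steps apart therefore contributes at most $C'A^{-1/2}e^{-A}e^{-Cj^2\delta^2}$. The total over pairs more than $J$ steps apart is at most
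$$C'\delta^{-1}e^{-A}\sum_{j>J}e^{-Cj^2\delta^2}.$$
Combine this with (6.15) in Bonferroni's inequality, let $J\to\infty$, and then let $\delta\to0$. This shows that equality holds in (6.12).

*Step 4: combining the blocks.* Divide $[a/h,b/h]$ into long blocks of length $T$, alternating with short blocks of length $2R$. A final incomplete block contributes probability $O(h)$. The event $\mathcal E$ is determined by the observations within distance $Rh$ of its block, and for different long blocks these windows are disjoint.

Fix $q$ long blocks, whose windows have total mass $\varpi=O(h)$. Compare the observations there with a Poisson process of intensity $nF_n$. Given their number $i$, the points have the same law in both models. The ratio of the two probabilities of $i$ is
$$\mathrm{pr}\{\mathrm{Poisson}(n-n\varpi)=n-i\}\big/\mathrm{pr}\{\mathrm{Poisson}(n)=n\}.$$
By Stirling's formula this tends to one uniformly for $|i-n\varpi|\le C(nh\ell)^{1/2}=o(n^{1/2})$. For large $C$, other values of $i$ have probability $O(h^{q+1})$ in both models.

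In the Poisson model the $q$ events are independent. So in the original model their joint probability is asymptotic to the product of their probabilities, uniformly in the choice of blocks. By the method of moments, the number of long blocks in which $\mathcal E$ occurs is asymptotically Poisson with mean
$$\frac T{T+2R}\int_a^b(e^{-y_+}+e^{-y_-}).$$
By (6.12), the short blocks contribute probability $O(T^{-1})$ in the limit. Let $T\to\infty$. Finally, replacing $y_\pm$ by their values at the starts of the blocks changed them by $o(1)$ uniformly, which does not affect the limit. ∎

### 6.5. Proof of Theorem 2.5

Let $\xi\in(0,1]$ be a Hölder exponent of the density $f$ near $[a,b]$, and put $\delta_n=\{\ell/(nh)\}^{1/2}+h^\xi$. The following statements are uniform in $j$ and $x\in I_j\cap[a,b]$.

We have $A=\log[2C_0/\{\alpha hp(x)\}]+o(1)$. Also $k\to\infty$, $\epsilon\to0$, $\eta\to0$ and $\delta_n=o(\eta)$. By (6.8) with $s=2\ell$, and by (6.11),
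$$N=nhf(x)\{1+O_p(\delta_n)\},\qquad\hat\sigma^2(x/h)=\sigma^2(x)\{1+O_p(\delta_n)\}.$$
It follows that $\beta_\pm=O_p(\delta_n)$, that $G(\beta_+)\to1$ in probability, and that $c_j=2A+o_p(1)$. Furthermore,
$$n\hat\sigma^2\lambda_j^2/(1+\lambda_j)^2=2A(1+\eta)^2\{1+O_p(\delta_n)\}.$$
With probability tending to one this exceeds $2A(1+\eta)\ge2A+2$, and hence exceeds $c_j$. Part (i) now follows from (2.1).

By (i) and Theorem 2.4, with $y_\pm=\log\{2/(\alpha p)\}$, the coverage on $[a,b]$ tends to $\exp(-\alpha\int_a^bp)$. By Theorem 2.3, failure elsewhere has probability at most $\alpha(1-\int_a^bp)+o(1)$. Let $[a,b]$ increase to $D$. ∎

### 6.6. Proofs of Corollary 2.6 and Theorem 3.1

Under the conditions of the corollary, $\ell\sim\log n$. By Theorem 2.4 there is a random $t$ with $l^-(t)=2\ell+O_p(1)$. The proof of (2.1) shows that the maximizing multiplier $r$ is $O_p[\{\ell/(nh)\}^{1/2}]$. Expansion about the maximizer gives $l^-\sim r^2\sum(Y_i-\nu)^2$, so $r$ is exactly of that order.

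Since $\log(1-v)\le-v-v^2/2-v^3/3$ for all $v<1$,
$$l^-(t)\le n(\bar Y-\nu)^2/\hat\sigma^2-\tfrac23r^3\sum_i(Y_i-\nu)^3.$$
By (2.3) and (6.11), the last sum is asymptotic to $nhf(th)K_0^{-3}\int K^3$. The subtracted term is therefore positive and of order $\{\ell^3/(nh)\}^{1/2}$, which diverges. So $n(\bar Y-\nu)^2/\hat\sigma^2>c$ with probability tending to one. This proves the corollary.

For Theorem 3.1, (6.11) shows that $\hat F$ satisfies (2.3) in probability. Every subsequence therefore has a further subsequence along which it does so almost surely. Along that subsequence Theorem 2.4 applies to the resample, conditionally on the data. Hence $\sup l^*-2\log(C_0/h)$ has, in probability, the same limit law as $\sup l-2\log(C_0/h)$. The limiting distribution function is continuous and strictly increasing. Thus $\hat c-2\log(C_0/h)$ converges in probability to its $1-\alpha$ quantile, and the theorem follows. ∎
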